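\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist{itemsep=1pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}\newcommand{\Q}{\mathbb{Q}}\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SO}{\mathrm{SO}_3}
\DeclareMathOperator{\vol}{vol}\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\wt}{wt}
\title{No Pentagons Required: The Gleason and Kochen--Specker Theorems in $\R^3$ with No Short Cycles but the Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Must a Kochen--Specker (KS) set in $\R^3$ contain a pentagon, or any short cycle other than a basis? Must two of its bases share a vector?
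We show that both answers are no. We also show that Gleason's theorem needs no such cycles.
Fix $g\ge4$, and call a set of unit vectors \emph{$g$-sparse} if its full orthogonality graph has no cycle of length $4,\dots,g$.
Our main result is that \emph{there is a countable dense $g$-sparse set in the unit sphere of $\R^3$ on which every bounded frame function is a quadratic form}. The bases of this set form a tree locally, yet they force the Born rule.
The proof overlaps many rotated copies of a finite configuration by means of split primes in a number field. It then deletes most vectors and keeps the linear relations.
A second construction gives $g$-sparse KS sets whose bases are pairwise disjoint. With a counting bound, it shows that the smallest $g$-sparse KS set in $\R^3$ has $2^{\Theta(g)}$ vectors.
\end{abstract}

\section{Introduction}

Li and Ganesh~\cite{LG} prove that a KS set in $\R^3$ has at least 25 vectors. They split the orthogonality graph into a \emph{basis structure}, formed by its triangles, and the remaining edges. Their hard cases are sparse structures, above all one of eight disjoint bases. Their two-basis theorem excludes 20-vector KS sets in which no vector lies in three bases. These results concern small orders. They leave open how loosely the bases may be linked when the order is unrestricted.

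\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}\small
\textbf{Key question.} Can a set of vectors in $\R^3$ look like a tree of bases up to any prescribed distance and still (i)~have no 010-colouring, or even (ii)~admit no probability assignment except the quantum ones?
\end{minipage}}
\end{center}

\paragraph{The evidence so far.} The standard KS sets are full of short cycles. The Conway--Kochen set has 70 induced pentagons, and the Peres set has 72~\cite{CDLP}. In the other direction, a tree of bases has many 010-colourings. In a set as above, no small neighbourhood shows any sign of the contradiction.

\paragraph{Two obstacles.} The usual route to large girth starts from a graph of large degree and deletes edges at random. Both steps are difficult here. First, two directions in $\R^3$ have only one common perpendicular, so a vector cannot be duplicated. Rotations do not commute, so the product constructions of Euclidean space do not carry over. Second, an edge cannot be deleted. Two orthogonal vectors stay orthogonal as long as both stay in the set.

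\paragraph{Our approach.} Arithmetic takes the place of products. We find rotated copies of a configuration such that each vector lies in many copies and the copies form no short cycle (Section~\ref{sec:copies}). We then keep at most four vectors in each copy. A dimension count shows that the surviving bases still imply the equations of a typical copy (Section~\ref{sec:thin}).

\paragraph{Contributions.} Each result holds for every $g\ge4$.
\begin{enumerate}
\item \textbf{A transfer theorem.} Let $U$ be a finite $g$-sparse set with algebraic coordinates. The linear relations that a finite configuration forces on $U$ are also forced by a finite $g$-sparse configuration (Theorem~\ref{thm:transfer}).
\item \textbf{Gleason's theorem on a countable dense $g$-sparse set}, for bounded frame functions (Theorem~\ref{thm:gleason}). As a consequence, some $g$-sparse KS set is non-colourable through its bases alone (Corollary~\ref{cor:exact}).
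\item \textbf{A $g$-sparse KS set with pairwise disjoint bases} (Theorem~\ref{thm:disjoint}). So the two-basis theorem does not extend to all orders, even with one basis in place of two.
\item \textbf{The order of growth.} The smallest $g$-sparse KS set has $2^{\Theta(g)}$ vectors (Theorem~\ref{thm:disjoint} and Proposition~\ref{prop:lower}).
\end{enumerate}

\begin{table}[ht]
\caption{Positioning.}
\centering\small
\begin{tabular}{llll}
\toprule
 & setting & short cycles & conclusion\\
\midrule
Kochen--Specker~\cite{KS} & bases in $\R^3$ & present & no 010-colouring\\
Gleason~\cite{Gl} & all bases in $\R^3$ & present & Born rule\\
O'Donnell~\cite{OD}, Tomon~\cite{To} & Euclidean unit distances & none & chromatic number\\
Buci\'c--Davies~\cite{BD} & orthogonality, high dimension & none & chromatic number\\
\midrule
this paper & bases in $\R^3$ & only the bases & Born rule\\
\bottomrule
\end{tabular}
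\end{table}

\section{Background and related work}

\paragraph{KS sets and frame functions.} All vectors in our sets have length one. We use the terms of~\cite{LG}. A set is \emph{admissible} if no two of its vectors are parallel. Its \emph{orthogonality graph} joins every orthogonal pair. This graph has no 4-cycle, and its triangles are the \emph{bases} of the set. A \emph{frame function of weight $w$} is a real function on the set whose values sum to $w$ on each basis. An \emph{exact transversal} is a $\{0,1\}$-valued frame function of weight 1. It is a \emph{010-colouring} if no orthogonal pair receives two ones. A \emph{KS set} is a finite admissible set without a 010-colouring.

\begin{definition}[sparse]
Let $g\ge4$. A set is \emph{$g$-sparse} if it is admissible and its orthogonality graph has no cycle whose length lies between $4$ and $g$.
\end{definition}

\paragraph{Gleason's theorem.} Every nonnegative frame function on the whole unit sphere of $\R^3$ is a quadratic form~\cite{Gl}. Adding a constant extends this to bounded frame functions. Pitowsky~\cite{Pi} and Hrushovski and Pitowsky~\cite{HP} studied finite versions, and we use their compactness idea. Navara and Svozil~\cite{NS} give finite configurations that force linear relations among non-orthogonal vectors. Theorem~\ref{thm:transfer} concerns relations of this kind.

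\paragraph{Forced substructures.} Cabello et al.~\cite{CDLP} show that quantum contextuality requires an induced odd cycle of length at least five, or its complement. Our results show that this length cannot be bounded for KS sets in $\R^3$. Ramanathan et al.~\cite{Ra} find a 01-gadget in every KS graph. Bu, Wu and Xu~\cite{BWX} prove degree bounds and extend the bound of 25 to $\mathbb C^3$. We know of no earlier construction of $g$-sparse KS sets in $\R^3$ for all $g$.

\paragraph{Large girth.} Random deletion is due to Erd\H{o}s~\cite{Er}. Feder and Vardi~\cite{FV} give a version for constraint satisfaction, which we follow in Section~\ref{sec:disjoint}. O'Donnell~\cite{OD} built 4-chromatic unit distance graphs of any girth in the plane by attaching gadgets to clusters of points. Section~\ref{sec:disjoint} also borrows this layout. Tomon~\cite{To} showed that every chromatic number of a unit distance graph in $\R^n$ is attained with large girth. Buci\'c and Davies~\cite{BD} and Akhiiarov et al.~\cite{AKKR} treat subgraphs of orthogonality graphs in high dimension. The latter note that Tomon's argument does not cover orthogonality. All these geometric graphs are triangle-free, whereas we must keep the bases.

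\paragraph{Borrowed tools.} The use of many split primes to make many rotations goes back to Erd\H{o}s's lattice bound for unit distances. See~\cite{Al} for its number-field form. Quaternions acting on $p$-adic trees give the large-girth graphs of Lubotzky, Phillips and Sarnak~\cite{LPS}. Our dimension count adapts the sampling lemma of Karger, Klein and Tarjan~\cite{KKT}.

\section{Overlapping the copies}
\label{sec:copies}

Let $C$ be a finite admissible set of $k\ge3$ vectors with algebraic coordinates. A \emph{copy} is the image $\gamma C$ under a rotation $\gamma$. It is an \emph{$S$-copy} if $\gamma\in S$.

\begin{proposition}\label{prop:copies}
Fix $C$ and $g\ge4$. For every sufficiently large integer $D$ there are nonempty finite sets $S\subseteq S'$ of rotations with algebraic entries such that $W=\bigcup_{\gamma\in S}\gamma C$ has the following properties.
\begin{enumerate}[label=(\alph*)]
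\item $W$ is admissible. Copies given by distinct elements of $S'$ share at most one vector.
\item Each vector of $W$ lies in at least $D$ of the $S$-copies and in at most $D^{1.1}$ of the $S'$-copies.
\item Every cycle of length at most $g$ in the orthogonality graph of $W$ lies in a single $S'$-copy.
\end{enumerate}
\end{proposition}

The larger set $S'$ accounts for orthogonal pairs of $W$ that lie in no $S$-copy. The rest of this section proves the proposition.

\paragraph{The field.} Choose a number field $K\subset\R$ with $C\subset K^3$. Put $L=K(i)$, and write a bar for conjugation in $L/K$. The elements of $\SO(K)$ that fix a unit vector $v\in K^3$ are
\[
\rho_v(z):\ x\mapsto (v\cdot x)v+\alpha\bigl(x-(v\cdot x)v\bigr)+\beta\,v\times x,
\qquad z=\alpha+i\beta\in L,\quad z\bar z=1 .
\]
The map $\rho_v$ is a homomorphism. Fix a finite set $\Sigma$ of places of $K$ that contains the archimedean places and those above 2. Let $\mathcal O_\Sigma$ be the ring of $\Sigma$-integers. Enlarge $\Sigma$ until three conditions hold. The coordinates of $C$ lie in $\mathcal O_\Sigma$. The number $1-(v\cdot w)^2$ is a unit of $\mathcal O_\Sigma$ for distinct $v,w\in C$. The $\Sigma$-integers of $L$ form a principal ideal domain.

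Embed $\SO(K)$ diagonally in $H=\prod_{\sigma\in\Sigma}\SO(K_\sigma)$. Choose compact symmetric neighbourhoods $N\subseteq N'$ of the identity in $H$ with the following properties, for all $v,w\in C$ and $\delta\in\SO(K)$.
\begin{enumerate}[label=(N\arabic*)]
\item $(N')^4\cap\SO(\mathcal O_\Sigma)=\{1\}$.
\item Let $\delta\in(N')^2$. If $\delta w=\pm v$, then $w=v$ and the sign is $+$. If $v\perp\delta w$, then $v\perp w$.
\item Let $\delta\in N^2$, with $v\perp w$ and $v\perp\delta w$. Then the rotation $t$ with $tv=v$ and $tw=\delta w$ satisfies $t^{-1}N\subseteq N'$.
\end{enumerate}
A small $N'$ gives (N1) because $\SO(\mathcal O_\Sigma)$ is discrete in $H$. It gives (N2) by continuity at the place $K\subset\R$. A small $N$ then gives (N3), because
\begin{equation}\label{eq:t}
t=vv^{\top}+(\delta w)w^{\top}+(v\times\delta w)(v\times w)^{\top}
\end{equation}
tends to the identity with $\delta$. These choices depend only on $C$.

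\paragraph{The primes.} Define $\mu$ by $D=3^{0.95\mu}$. The rational primes that split completely in $L$ have positive natural density, by Chebotarev's theorem. So there is $A=A(K,\mu)$ such that, for every large $M$, some set $P\subset[M,M^A]$ of these primes satisfies
\[
\mu\le\sum_{p\in P}\frac3{p+2}\le\mu+1 .
\]
We choose $M$ last, and larger than every prime below $\Sigma$. For each $p\in P$ fix an embedding $L\to\Q_p$. It singles out a prime $\mathfrak P_p$ of $L$ and a place of $K$, which we also call $p$. Let $\Gamma\subset\SO(K)$ be the group of matrices that are integral outside $\Sigma\cup P$. Let $\Gamma_v$ be the stabiliser of $v\in C$. For $t=\rho_v(z)\in\Gamma_v$ put $\tau_p(t)=\ord_p z$.

\begin{lemma}\label{lem:units}
There is a compact set $E\subset H$, independent of $P$, such that for all $v\in C$ and $(n_p)\in\Z^P$ some $t\in\Gamma_v\cap E$ has $\tau_p(t)=n_p$ for every $p\in P$.
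\end{lemma}
\begin{proof}
Let $\eta$ generate the fractional ideal $\prod_p\mathfrak P_p^{n_p}$ of the $\Sigma$-integers of $L$. By Dirichlet's unit theorem we may multiply $\eta$ by a $\Sigma$-unit so that, up to factors bounded in terms of $L$ and $\Sigma$, its absolute values are 1 at the finite places above $\Sigma$ and are equal at all archimedean places. Conjugation permutes each of these two sets of places. Hence $z=\eta/\bar\eta$ and $z^{-1}$ are uniformly bounded above $\Sigma$. Since $\bar{\mathfrak P}_p\ne\mathfrak P_p$, we have $\ord_pz=n_p$. Take $t=\rho_v(z)$.
\end{proof}

\paragraph{The trees.} We need some standard facts on the Bruhat--Tits tree~\cite[Ch.~II]{Se}. A \emph{line} is a two-way infinite path.

\begin{lemma}\label{lem:tree}
For $p\in P$, the group $\SO(\Q_p)$ acts on a $(p+1)$-regular tree $T_p$, and $\SO(\Z_p)$ is the stabiliser of a vertex $o$. Each unit vector $v\in K^3$ determines a line $\ell_v=\ell_{-v}$ in $T_p$, with $\ell_{sv}=s\ell_v$ for $s\in\SO(K)$. The rotation $\rho_v(z)$ translates $\ell_v$ by $\ord_pz$. If $v\in\Z_p^3$, then $o\in\ell_v$. If $v,w\in\Z_p^3$ and $1-(v\cdot w)^2$ is a $p$-adic unit, then $\ell_v\cap\ell_w=\{o\}$.
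\end{lemma}
\begin{proof}
The Hamilton quaternions over $\Z_p$ are isomorphic to $M_2(\Z_p)$. This identifies vectors with traceless matrices, with $v\cdot w=-\frac12\operatorname{tr}(vw)$. It identifies $\SO$ with $\mathrm{PGL}_2$ acting by conjugation. Let $T_p$ be the tree of lattice classes in $\Q_p^2$. The matrix $v$ has eigenvalues $\pm i$. Let $\ell_v$ be the line that joins its two eigendirections. The rotation $\rho_v(z)$ has the same eigendirections and eigenvalue ratio $z$, which gives the translation. An integral $v$ is diagonalisable over $\Z_p$, so $o\in\ell_v$. If $\ell_v$ and $\ell_w$ share an edge at $o$, then $v$ and $w$ have a common eigenvector modulo $p$. They are then simultaneously triangular modulo $p$, so $v\cdot w\equiv\pm1$.
\end{proof}

\paragraph{The window.} Let $X=H\times\prod_{p\in P}T_p$. Let $\vol$ be the product of left Haar measure and counting measure on vertices. The group $\Gamma$ acts freely on $X$ and preserves $\vol$. The action is proper. Indeed, only finitely many elements of $K$ are integral outside $\Sigma\cup P$ and obey given bounds at $\Sigma\cup P$. So there is a Borel fundamental domain $\Phi$, and for each Borel set $Y\subset X$,
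\begin{equation}\label{eq:unfold}
\int_\Phi\#\{\gamma\in\Gamma:\gamma^{-1}x\in Y\}\,dx=\vol Y .
\end{equation}
Let $\mathcal B_p$ consist of $o$ and its $p+1$ neighbours. Put
\[
\Omega=N\times\prod_p\mathcal B_p,\qquad \Omega'=N'\times\prod_p\mathcal B_p .
\]
For $v\in C$, exactly three vertices of $\mathcal B_p$ lie on $\ell_v$. For $y\in\Omega'$ let $\kappa_v(y)$ be the number of $p\in P$ with $y_p\in\ell_v$.

\begin{lemma}\label{lem:step}
An element of $\Gamma_v\cap(N')^2$ is determined by its translations $\tau_p$. If $t\in\Gamma_v$ and both $y$ and $t^{-1}y$ lie in $\Omega'$, then $t\in(N')^2$, $|\tau_p(t)|\le2$, and $\tau_p(t)=0$ unless $y_p\in\ell_v$. For a given $y$ there are at most $3^{\kappa_v(y)}$ such $t$.
\end{lemma}
\begin{proof}
The quotient of two elements with equal translations lies in $\SO(\mathcal O_\Sigma)\cap(N')^4$. It is trivial by (N1). The $H$-coordinates of $y$ and $t^{-1}y$ give $t\in(N')^2$. If $y_p\notin\ell_v$, then $t^{-1}y_p$ has distance $1+|\tau_p(t)|$ from $o$, so $\tau_p(t)=0$. If $y_p\in\ell_v$, then exactly three translations keep it in $\mathcal B_p$.
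\end{proof}

Call $y\in\Omega$ \emph{cyclic} if, for some $1\le n\le g+1$, there are $v_1,\dots,v_n\in C$ and $t_j\in\Gamma_{v_j}\setminus\{1\}$ with
\begin{equation}\label{eq:word}
v_j\ne v_{j+1}\ \ (j<n),\qquad (t_1\cdots t_j)^{-1}y\in\Omega'\ \ (j\le n),\qquad t_1\cdots t_n=1 .
\end{equation}

\begin{lemma}\label{lem:cyclic}
For fixed $C$, $g$ and $\mu$, the cyclic points have volume $O(1/M)\vol\Omega$ as $M\to\infty$.
\end{lemma}

Appendix~\ref{app:cyclic} proves this lemma.

\begin{proof}[Proof of Proposition~\ref{prop:copies}]
\emph{Many copies on few vectors.} For a uniform point of $\Omega$, the number $\kappa_v$ is a sum of independent indicators with mean in $[\mu,\mu+1]$. Let $\Omega_0$ be the set of non-cyclic points with $0.99\mu\le\kappa_v\le1.01\mu$ for all $v\in C$. By Chebyshev's inequality and Lemma~\ref{lem:cyclic}, $\vol\Omega_0\ge\frac12\vol\Omega$ when first $D$ and then $M$ are large.

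Let $\Omega_v$ consist of the points $y\in EN\times\prod_p\mathcal B_p$ such that every $y_p$ on $\ell_v$ equals $o$, and $y_p=o$ for at least $0.99\mu$ primes. By Lemma~\ref{lem:units}, each point of $\Omega_0$ can be moved into $\Omega_v$ by an element of $\Gamma_v$. Fix the set $J$ of primes with $y_p\in\ell_v$. The coordinates in $J$ have $3^{|J|}$ possible values in $\Omega$ and only one in $\Omega_v$. Therefore
\[
\vol\Omega_v\le c\,3^{-0.99\mu}\vol\Omega ,
\]
where $c$ is the ratio of the Haar measures of $EN$ and $N$. This ratio depends only on $C$. So $\vol\Omega_0>D\sum_v\vol\Omega_v$ for large $D$. By~\eqref{eq:unfold}, some $x\in X$ satisfies
\[
\#\{\gamma:\gamma^{-1}x\in\Omega_0\}>D\sum_{v\in C}\#\{\gamma:\gamma^{-1}x\in\Omega_v\}.
\]
Put $S_0=\{\gamma:\gamma^{-1}x\in\Omega_0\}$ and $S'=\{\gamma:\gamma^{-1}x\in\Omega'\}$. Both sets are finite. For $\gamma\in S_0$, the vector $\gamma v$ equals $\gamma'v$ for some $\gamma'$ with $\gamma'^{-1}x\in\Omega_v$. Hence the $S_0$-copies cover fewer than $|S_0|/D$ vectors.

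While some vector lies in at least one but fewer than $D$ remaining $S_0$-copies, delete those copies. Each vector triggers at most one such deletion. So a nonempty set $S\subseteq S_0$ remains.

\emph{Properties (a) and (b).} For $\gamma,\gamma'\in S'$ we have $\gamma^{-1}\gamma'\in(N')^2$. By (N2), $\gamma v=\pm\gamma'w$ forces $v=w$ and $\gamma^{-1}\gamma'\in\Gamma_v$. So $W$ is admissible, and each of its vectors has a well-defined \emph{type} $v\in C$. The images of two independent vectors determine a rotation. This gives (a). The lower bound in (b) holds by construction. The upper bound follows from Lemma~\ref{lem:step}, since $3^{1.01\mu}\le D^{1.1}$.

\emph{Every edge lies in an $S'$-copy.} Let $\gamma v\perp\gamma'w$ with $\gamma,\gamma'\in S$. Put $\delta=\gamma^{-1}\gamma'\in N^2$. By (N2), $v\perp w$. The rotation $t$ in~\eqref{eq:t} lies in $\Gamma_v$. The element $\gamma''=\gamma t$ satisfies $\gamma''v=\gamma v$ and $\gamma''w=\gamma'w$. Put $y=\gamma''^{-1}x$. Its $H$-coordinate lies in $N'$ by (N3).

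The point $y$ is the image of a point of $\Omega$ under $\Gamma_v$, and of another such point under $\Gamma_w$. So $y_p$ is within distance 1 of both $\ell_v$ and $\ell_w$. These lines meet only at $o$. On at least one of them, $o$ is therefore the vertex nearest to $y_p$. Thus $y_p\in\mathcal B_p$ for every $p$, and $\gamma''\in S'$.

\emph{Property (c).} Consider the bipartite incidence graph between $W$ and $S'$. Suppose that it has a cycle $u_0,\delta_1,u_1,\dots,\delta_l,u_l=u_0$ with $l\le g$. Choose $\gamma\in S$ with $u_0\in\gamma C$. The successive quotients of $\gamma,\delta_1,\dots,\delta_l,\gamma$ fix the types of $u_0,\dots,u_l$. Consecutive types differ. Only the first or the last quotient can be trivial, and then we omit it. By~\eqref{eq:word}, $\gamma^{-1}x$ is cyclic. This is a contradiction.

Now take a cycle of length at most $g$ in the orthogonality graph of $W$. Replace each edge by the path through its copy. This gives a closed walk of length at most $2g$ in the incidence graph, so its edges form a tree. The walk visits each of its vectors once. In a tree it must then enter and leave each vector through the same copy. So all the copies coincide.
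\end{proof}

\section{Thinning the copies}
\label{sec:thin}

\begin{theorem}[Transfer]\label{thm:transfer}
Let $g\ge4$, and let $U\subseteq C$ be nonempty finite admissible sets in $\R^3$. Suppose that $U$ is $g$-sparse and has algebraic coordinates. Then there is a finite $g$-sparse set $V\supseteq U$, with algebraic coordinates, that has the following property. For every frame function $f$ of weight $0$ on $V$, there is a frame function $f'$ of weight $0$ on $C$ with
\[
f'=f\ \text{on }U,\qquad \max|f'|\le2\max|f| .
\]
\end{theorem}

\begin{proof}
Enlarge $C$ so that each of its vectors lies in a basis. Frame functions depend only on the orthogonality graph. With $U$ fixed, the admissible realisations of exactly this graph form a nonempty semialgebraic set defined over the real algebraic numbers. By Tarski's transfer principle it has an algebraic point. So we may assume that $C$ is algebraic.

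Let $C$ have $k$ vectors and $b$ bases. Take $S,S',W$ from Proposition~\ref{prop:copies}, with $D$ large. From now on, ``copy'' means $S'$-copy, and implied constants depend only on $C$. Properties (a) and (b) give $D\le|W|\le k|S|/D$. Put
\[
\Delta=D^{1.1},\qquad\lambda=D^{-0.4},\qquad m=\lceil2b\lambda|W|\rceil,\qquad\varepsilon=m\Delta/|S|=O(D^{-0.3}).
\]
Call a subset of $W$ \emph{thin} if it has at most four vectors in each copy.

\emph{Stage 1: sample vectors.} Let $Z$ contain each vector of $W$ independently with probability $\lambda$. For each copy that contains at least five vectors of $Z$, remove all its vectors. The remaining set $V_0\subseteq Z$ is thin.

\emph{Stage 2: add bases.} For $j=1,\dots,m$ choose $\gamma_j\in S$ and a basis $B_j$ of $C$. All choices are uniform and independent. Put $V_j=V_{j-1}\cup\gamma_jB_j$ if this set is thin, and $V_j=V_{j-1}$ otherwise.

Let $F_j$ be the space of restrictions to $V_0$ of the frame functions of weight 0 on $V_j$. Then $F_0\supseteq F_1\supseteq\cdots$, and $\dim F_0\le|Z|$. The expected number of strict inclusions is at most $\lambda|W|$. So some fixed index $h$ has $\Pr(F_h\ne F_{h-1})\le1/(2b)$. Write $\gamma=\gamma_h$. The basis $B_h$ is uniform and independent of the earlier choices and of $\gamma$. Hence the following event has probability at least $\frac12$.
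\begin{enumerate}[label=(\roman*)]
\item None of the $b$ possible choices of $B_h$ would make $F_h$ smaller than $F_{h-1}$.
\end{enumerate}
We claim that two further events have probability $1-o(1)$ as $D\to\infty$.
\begin{enumerate}[label=(\roman*),start=2]
\item $V_{h-1}$ misses $\gamma C$ and has at most three vectors in each copy that meets $\gamma C$.
\item Each $x\in\gamma C$ forms a basis with two vectors $y_x,z_x\in V_0$.
\end{enumerate}
The rotation $\gamma$ is independent of $Z$ and of the earlier steps, so we may treat it as fixed.

For (ii), the expected number of $j<h$ such that $\gamma_jC$ contains a given vector is at most $\varepsilon$. So, except with probability $k(\lambda+\varepsilon)$, neither $Z$ nor any earlier $\gamma_jC$ meets $\gamma C$. In that case a copy that meets $\gamma C$ differs from each earlier $\gamma_jC$, and shares at most one vector with it. Any four of its vectors in $V_{h-1}$ must then come from $Z$ or from distinct steps. By independence, such a quadruple exists with probability at most $\binom k4(\lambda+\varepsilon)^4=O(D^{-1.2})$. At most $k\Delta$ copies meet $\gamma C$. So (ii) fails with probability $O(D^{-0.1})$.

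For (iii), fix $x\in\gamma C$. Take $D$ of the $S$-copies through $x$, and a basis $\{x,y,z\}$ in each. The pairs $\{y,z\}$ are disjoint. The probability that none lies in $Z$ is at most $\exp(-\lambda^2D)=\exp(-D^{0.2})$. Suppose that a given pair lies in $Z$ but not in $V_0$. Then either its own copy has three more vectors of $Z$, or another copy through $y$ or $z$ has four more. The probability of all this is $O(\lambda^5+\Delta\lambda^6)$. The sum over the $D$ pairs is $O(D^{-0.3})$. This proves the claim.

\emph{Stage 3: insert $U$.} Fix an outcome with (i)--(iii), and put $V=V_{h-1}\cup\gamma U$. By (ii) and (a), $V$ meets $\gamma C$ in $\gamma U$, and every other copy in at most four vectors. The set $\gamma U$ is $g$-sparse, and four vectors never span a 4-cycle. So $V$ is $g$-sparse by (c).

Let $f$ be a frame function of weight 0 on $V$. For $x\in\gamma C$ define
\[
f'(x)=-f(y_x)-f(z_x).
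\]
Then $\max|f'|\le2\max|f|$, and $f'=f$ on $\gamma U$. Let $B$ be a basis of $C$. By (ii) and (a), the set $V_{h-1}\cup\gamma B$ is thin. By (i), it carries a frame function $f_B$ of weight 0 that agrees with $f$ on $V_0$. For $x\in\gamma B$, the basis $\{x,y_x,z_x\}$ gives $f_B(x)=f'(x)$. Hence $f'$ sums to zero on $\gamma B$. So $f'$ is a frame function on $\gamma C$. Finally, rotate everything by $\gamma^{-1}$.
\end{proof}

\section{Results}

Three questions remain.
\textbf{Q1:} Can a sparse set force the Born rule?
\textbf{Q2:} Must the bases of a KS set overlap?
\textbf{Q3:} How many vectors does sparsity cost?

\subsection{Q1: Gleason's theorem holds on a sparse set}

\begin{theorem}[Sparse Gleason theorem]\label{thm:gleason}
For every $g\ge4$ there is a countable $g$-sparse set $V$, dense in the unit sphere of $\R^3$, on which every bounded frame function is the restriction of a quadratic form. In particular, every nonnegative frame function of weight $1$ on $V$ is $v\mapsto v^{\top}\varrho\,v$ for a positive semidefinite matrix $\varrho$ of trace $1$.
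\end{theorem}

\begin{proof}
Let $\mathcal Q$ be the compact set of traceless quadratic forms whose absolute value on the sphere is at most 2. We first record a finite form of Gleason's theorem.
\begin{quote}
For each finite admissible $U$ and each $\epsilon>0$, there is a finite admissible $C\supseteq U$ with this property. Every frame function $f':C\to[-2,2]$ of weight 0 satisfies $\max_U|f'-Q|<\epsilon$ for some $Q\in\mathcal Q$.
\end{quote}
To see this, consider the compact space of all functions from directions to $[-2,2]$. Each basis equation defines a closed subset. So does the condition that $\max_U|f'-Q|\ge\epsilon$ for all $Q\in\mathcal Q$. By Gleason's theorem these sets have no common point. Hence finitely many of them have none, and their bases give $C$.

Let $O_1,O_2,\dots$ be a countable base of nonempty open subsets of the sphere. Start with $Y_0=\emptyset$. Given a finite algebraic $g$-sparse set $Y_{n-1}$, add an algebraic unit vector of $O_n$ that is neither parallel nor orthogonal to any of its vectors. The result $U_n$ is $g$-sparse. Choose $C_n\supseteq U_n$ as above, with $\epsilon=1/n$. Let $Y_n\supseteq U_n$ be the set that Theorem~\ref{thm:transfer} gives for $U_n\subseteq C_n$. The increasing union $V=\bigcup_nY_n=\bigcup_nU_n$ is dense and $g$-sparse.

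Let $f$ be a bounded frame function of weight $w$ on $V$. Subtract the form $\frac w3|v|^2$ and rescale, so that the weight is 0 and $|f|\le1$. For each $n$, the restriction of $f$ to $U_n$ extends to a frame function $C_n\to[-2,2]$ of weight 0. So $\max_{U_n}|f-Q_n|<1/n$ for some $Q_n\in\mathcal Q$. Any limit point of $(Q_n)$ equals $f$ on $V$. Undoing the normalisation gives a form of trace $w$. If the original function is nonnegative, then this form is nonnegative by density.
\end{proof}

\begin{corollary}\label{cor:exact}
For every $g\ge4$, some finite $g$-sparse set in $\R^3$ has no exact transversal. In particular, it is a KS set.
\end{corollary}
\begin{proof}
An exact transversal of $V$ would extend to a quadratic form of trace 1 with values in $\{0,1\}$ on the sphere. Such a form is constant there, so its trace is 0 or 3. Thus $V$ has no exact transversal. By compactness of $\{0,1\}^V$, some finite subset has none.
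\end{proof}

\subsection{Q2: the bases of a sparse KS set can be disjoint}
\label{sec:disjoint}

In Corollary~\ref{cor:exact} the basis structure carries the whole contradiction. The opposite extreme also occurs. The proof does not use Sections~\ref{sec:copies} and~\ref{sec:thin}.

\begin{theorem}[Disjoint bases]\label{thm:disjoint}
There is a constant $c$ such that, for every $g\ge4$, some $g$-sparse KS set in $\R^3$ has at most $2^{cg}$ vectors and has each vector in exactly one basis.
\end{theorem}

An orthonormal basis $(e_1,e_2,e_3)$ \emph{blocks} $(u,v,w)$ if $e_1\perp u$, $e_2\perp v$ and $e_3\perp w$. In its presence, a 010-colouring cannot give the value 1 to all of $u,v,w$.

\begin{lemma}\label{lem:block}
Let $u\perp v$ and $w\notin\operatorname{span}(u,v)$. Then some basis $e$ blocks $(u,v,w)$ and has the following property. Every nearby triple is blocked by a unique basis near $e$, and this basis is a real-analytic function of the triple.
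\end{lemma}
\begin{proof}
Put $e_2=u$, $e_3=u\times w/|u\times w|$ and $e_1=e_2\times e_3$. This basis blocks the triple. Under an infinitesimal rotation of the basis, the three inner products have gradients
\[
e_1\times u=e_3,\qquad e_2\times v=u\times v,\qquad e_3\times w .
\]
The first two lie in $u^\perp$. They are independent because $w\notin\operatorname{span}(u,v)$. The third has inner product $-|u\times w|\ne0$ with $u$. The implicit function theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disjoint}]
\emph{Patterns.} Fix any KS set~\cite{KS}, with bases $B_1,\dots,B_r$. Fix a further basis $B_0$ that avoids every plane spanned by two vectors of this set. A \emph{pattern} consists of indices $1\le i<j\le r$ and vectors $u\in B_i$, $v\in B_j$, $w\in B_0$ with $u\perp v$. Let $\nu$ be the number of patterns. Every choice of one vector from each of $B_0,\dots,B_r$ contains a pattern. Otherwise the vectors chosen from $B_1,\dots,B_r$ would be the ones of a 010-colouring.

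\emph{Random clauses.} Put $d=300(r+1)$, $c_0=(r+1)\nu d$ and $n=4c_0^g$. Take $n$ labelled \emph{clones} of each basis $B_0,\dots,B_r$. A \emph{clause} is a pattern together with one clone of each of its three bases. A \emph{selection} picks one vector in every clone. It \emph{hits} a clause if it picks all three of its vectors. In each $B_i$, some vector is picked in at least $n/3$ clones. So each selection hits at least $n^3/27$ clauses.

Keep each clause independently with probability $d/n^2$. By Chernoff's bound, the probability that some selection hits fewer than $dn/54$ kept clauses is at most
\[
3^{(r+1)n}e^{-dn/216}<\tfrac12 .
\]
Consider the incidence graph between clones and kept clauses. Two clones lie in at most $\nu n$ clauses. So the expected number of cycles of length $2l$ is at most $((r+1)n)^l(\nu d/n)^l=c_0^l$. The sum over $l\le g$ is at most $n/2$. With probability at least $\frac12$, there are fewer than $n$ such cycles.

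Fix an outcome with both properties, and delete one clause from each of these cycles. Since $dn/54>n$, every selection still hits a clause. The incidence graph now has girth greater than $2g$. In particular two clauses share at most one clone, so at most $((r+1)n)^2$ clauses remain.

\emph{Realisation.} Move each clone by its own small rotation. For each remaining clause, add the blocking basis of Lemma~\ref{lem:block}. Call a pair of labelled vectors \emph{prescribed} if it lies in one of these bases or is one of the three blocking pairs of a clause. For almost all choices of the rotations, no two labelled vectors are parallel and only the prescribed pairs are orthogonal (Appendix~\ref{app:generic}).

The orthogonality graph then consists of disjoint triangles and blocking edges. Contracting the triangles gives the incidence graph. Any cycle that uses a blocking edge contracts to a nonempty closed trail, so its length exceeds $2g$. Thus the set is $g$-sparse and has no further bases. A 010-colouring would give a selection that hits no clause. So the set is a KS set. It has $O(n^2)=2^{O(g)}$ vectors.
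\end{proof}

\subsection{Q3: sparsity costs exponentially many vectors}

A Moore-type count shows that Theorem~\ref{thm:disjoint} is optimal up to the constant $c$, even among sets whose bases may overlap.

\begin{proposition}\label{prop:lower}
Every $g$-sparse KS set in $\R^3$ has at least $2^{\lfloor g/4\rfloor}$ vectors.
\end{proposition}
\begin{proof}
Pass to a minimal KS subset. Its minimum degree is at least 3, by the standard reduction. A colouring extends by 0 to a vector in no basis, and it extends to a vector whose only neighbours form a basis with it.

Call a walk \emph{proper} if no two consecutive edges are equal or lie in a common basis. A proper walk always has a proper continuation. If it has only one, then the new edge lies in no basis, and the next step has at least two choices. So at least $2^{\lfloor g/4\rfloor}$ proper walks of length $2\lfloor g/4\rfloor$ start at a given vector.

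Proper walks correspond to non-backtracking walks of twice the length in the incidence graph between vectors and maximal cliques. Each edge lies in exactly one maximal clique, so this graph has no cycle of length 4 or 6. By sparsity it has none of length $8,\dots,2g$. Hence the walks above end at distinct vectors.
\end{proof}

\section{Limitations}

\begin{itemize}
\item \textbf{Size.} The constructions are existence proofs and give no small example. We state no size bound for Theorem~\ref{thm:transfer} or Corollary~\ref{cor:exact}. We do not narrow the interval $[25,31]$ for unrestricted KS sets.
\item \textbf{Completion.} Our sets may contain orthogonal pairs that lie in none of their bases. Sparsity counts these pairs as edges. We do not claim that the set of Theorem~\ref{thm:gleason} stays sparse when every such pair is completed to a basis.
\item \textbf{Two separate extremes.} Theorems~\ref{thm:gleason} and~\ref{thm:disjoint} concern different sets. This is unavoidable, because a frame function on disjoint bases can be chosen freely on each basis.
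\item \textbf{Dimension.} We treat only $\R^3$. Our KS sets are also KS sets in $\mathbb C^3$, but we prove no complex version of Theorem~\ref{thm:gleason}.
\end{itemize}

\section{Conclusion}

In $\R^3$, a set whose only short cycles are its bases can force the Born rule. A KS set can in addition have pairwise disjoint bases. Thus no finite list of graphs, each with a cycle of length at least four, is unavoidable in KS sets. A search that assumes a pentagon, or a vector shared by two bases, must justify this from a bound on the order. The smallest orders at which these two assumptions fail remain open.

\appendix
\section{Cyclic points are rare}
\label{app:cyclic}

We prove Lemma~\ref{lem:cyclic}. The number of choices for $n$ and $v_1,\dots,v_n$ is bounded, so we fix them. A \emph{word} is a sequence $t_j\in(\Gamma_{v_j}\cap(N')^2)\setminus\{1\}$, $1\le j\le n$, with all $|\tau_p(t_j)|\le2$. By Lemma~\ref{lem:step}, every sequence in~\eqref{eq:word} is a word. Call $p\in P$ \emph{active} at step $j$ if $\tau_p(t_j)\ne0$. Put $s_0=1$, $s_j=t_1\cdots t_j$ and $u_j=s_jv_j=s_{j-1}v_j$. For $a<b$ put
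\[
\xi_{ab}=1-(u_a\cdot u_b)^2=1-(v_a\cdot t_{a+1}\cdots t_{b-1}v_b)^2\in K .
\]
The $u_j$ are real unit vectors. So $\xi_{ab}=0$ exactly when $u_a=\pm u_b$.

A \emph{coincidence} is a triple $(a,b,p)$ with three properties. The prime $p$ is active at $a$ or at $b$. It is inactive at every step strictly between them. The number $\xi_{ab}$ is nonzero and has $\ord_p\xi_{ab}>0$.

\paragraph{A word without a coincidence has $s_n\ne1$.} In the tree $T_p$ put $o_j=s_jo$ and $\Lambda_j=\ell_{u_j}$. The line $\Lambda_j$ contains $o_{j-1}$ and $o_j$. These two vertices differ exactly when $p$ is active at $j$. Suppose that $p$ is active at $a$ or $b$, is inactive between them, and $\xi_{ab}\ne0$. Then $t_{a+1}\cdots t_{b-1}\in\SO(\Z_p)$. Since there is no coincidence, $\xi_{ab}$ is a $p$-adic unit. Lemma~\ref{lem:tree}, moved by $s_a$, gives
\begin{equation}\label{eq:meet}
\Lambda_a\cap\Lambda_b=\{o_a\}=\{o_{b-1}\}.
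\end{equation}

We show by induction on $b-a$ that every $\xi_{ab}$ is nonzero. For $b=a+1$ this holds because $v_a$ and $v_b$ are not parallel. Otherwise choose $p$ active at $a+1$. Such a prime exists by Lemma~\ref{lem:step}, because $t_{a+1}\ne1$. Let $j_1<\dots<j_r$ be the steps strictly between $a$ and $b$ at which $p$ is active. By induction, \eqref{eq:meet} applies to consecutive members of $a,j_1,\dots,j_r$.

Hence the segments $[o_{j-1},o_j]$, for $j=j_1,\dots,j_r$, join without backtracking. They form the path from $o_a$ to $o_{b-1}$, and its first edge leaves $\Lambda_a$. So $o_{b-1}$ lies on $\Lambda_b$ but not on $\Lambda_a$. Therefore $u_a\ne\pm u_b$, which completes the induction.

Now choose $p$ active at step 1. By~\eqref{eq:meet}, the segments of all its active steps join without backtracking. So $o_n\ne o$ and $s_n\ne1$.

\paragraph{Words with a coincidence have small weight.} A word is determined by its \emph{table} $\pi=(\tau_p(t_j))_{p,j}$, by Lemma~\ref{lem:step}. For any table with entries in $\{-2,\dots,2\}$, let $\supp\pi$ be the set of primes with a nonzero row. Put
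\[
\wt(\pi)=\prod_{p\in\supp\pi}\frac3{p+2}.
\]
Suppose that $y$ satisfies~\eqref{eq:word} with a given word. If $p$ is active at $j$, then $y_p$ is one of the three vertices of $s_{j-1}(\ell_{v_j}\cap\mathcal B_p)$. So these points $y$ have volume at most $\wt(\pi)\vol\Omega$. It remains to show, for fixed $a<b$, that the words with a coincidence $(a,b,p)$ for some $p$ have total weight $O(1/M)$.

Given such a word and prime, let $\pi'$ be its table with row $p$ set to zero. Then $\wt(\pi)\le(3/M)\wt(\pi')$. The columns strictly between $a$ and $b$ do not change. So $\pi'$ determines $t_{a+1},\dots,t_{b-1}$, and hence the nonzero number $\xi=\xi_{ab}$.

The product of the normalised absolute values of $\xi$ over $\Sigma$ is at most a constant $c_1$, because $(N')^2$ is compact. At $q\in\supp\pi'$ the entries of each $t_j$ have poles of order at most 2. So $|\xi|_q\le q^{4n}\le M^{4nA}$. At all other places $\xi$ is integral. Each $p\in P$ with $\ord_p\xi>0$ has $|\xi|_p\le1/M$. For $M\ge c_1$, the product formula therefore allows at most
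\[
1+4nA|\supp\pi'|\le(1+4nA)^{|\supp\pi'|}
\]
such primes. Given $\pi'$ and $p$, there are at most $5^n$ tables $\pi$. The total weight is thus at most
\[
\frac{3\cdot5^n}M\sum_{\pi'}(1+4nA)^{|\supp\pi'|}\wt(\pi')
\le\frac{3\cdot5^n}M\prod_{p\in P}\Bigl(1+5^n(1+4nA)\frac3{p+2}\Bigr)
\le\frac{3\cdot5^n}M\,e^{5^n(1+4nA)(\mu+1)} .
\]
The numbers $n$, $A$ and $\mu$ do not depend on $M$. This proves the lemma.\qed

\section{General position of the disjoint bases}
\label{app:generic}

We use the notation of the proof of Theorem~\ref{thm:disjoint}. The parameters are the rotations of the clones. Each ranges over a small connected open neighbourhood of the identity. Every labelled vector is an analytic function of the parameters. We show that $x\cdot y$ is non-constant whenever $x$ and $y$ are distinct labelled vectors that do not form a prescribed pair. Then $x\cdot y\notin\{0,\pm1\}$ outside a null set, as required.

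Take the bases that contain $x$ and $y$. For each of them that is a blocking basis, add the three clones of its clause. Two clauses share at most one clone. So these bases, joined by their blocking pairs, form a forest. By the uniqueness in Lemma~\ref{lem:block}, every small motion of these bases that keeps the blocking pairs orthogonal comes from a change of the parameters. We prove the claim for all pairs of vectors in this forest.

If $x$ and $y$ lie in different components, rotate one component. This changes $x\cdot y$.

Otherwise we use induction on the distance between their bases. At distance zero the pair is prescribed, and there is nothing to prove. At positive distance, take a blocking pair $x',y'$ on the path between the bases, with $x'$ on the side of $x$. The pair $x,y$ is not prescribed. By symmetry we may therefore assume that $x$ and $x'$ are different labelled vectors. Either they form a prescribed pair, or $x\cdot x'$ is non-constant by induction. In both cases we can start from parameters at which $x\ne\pm x'$.

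Removing the pair $x',y'$ splits the component into two sides. We may rotate the side of $x$ about $x'$, and independently the side of $y$ about $y'$. Both motions keep all blocking pairs orthogonal. Under the first, $x$ moves along an arc whose chords span $x'^{\perp}$. If $x\cdot y$ were constant, then $y$ would be parallel to $x'$ throughout the second motion. But $y'\perp x'$, so a small rotation about $y'$ moves the direction $x'$. This contradiction completes the proof.\qed

\end{document}
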